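# Conditional Importance Sampling with Vanishing Relative Error for Piecewise Smooth and Definable Convex Rare-Event Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of expectations over convex rare-event sets in a fixed dimension. Ahn and Zheng obtained bounded relative error for normal inputs and dilations of a set given by finitely many $C^2$ convex constraints. For such sets, with nonzero active gradients, we construct an unbiased estimator whose relative error vanishes uniformly over all sample outcomes. The result covers probabilities and weight functions with a limiting profile. A replication requires one line search and one-dimensional integration, given a sampling law and a normalizing constant that do not depend on the rarity. We determine the rate of decay and show that it is optimal in the worst case among methods with a bounded number of queries. We also obtain vanishing relative error without smoothness, normality, or dilation, for all log-concave and certain heavy-tailed problems that are definable in an o-minimal structure.

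## 1 INTRODUCTION

This paper concerns the simulation of expectations over convex rare-event sets, which occur in option pricing, network reliability, and distributionally robust risk analysis. Ahn and Zheng (2023) developed a conditional importance sampling (CIS) method for a standard normal vector and a target set $r\mathscr E$, where $\mathscr E$ is given by finitely many convex constraints that are $C^2$ near the point closest to the origin. They proved that its relative error stays bounded as $r\to\infty$. Since CIS linearizes the constraints, a fixed fraction of its samples misses a curved target, and the error does not tend to zero. They named higher-order approximations and non-normal inputs as open directions.

Vanishing relative error is known in more special geometries. Botev (2017) proved it for minimax tilting in certain tail regimes with linear constraints. Li et al. (2026) treat a single, possibly nonconvex, constraint with locally Lipschitz third derivatives. With one membership test per sample, they obtain relative error of order $r^{-1/2}$ for a localized version of their estimator. Wang et al. (2026) analyze essentially the same proposal for a smooth boundary and give dimension-explicit bounds on an event of high probability. Ahn et al. (2026) prove vanishing relative error for a different quantity, the worst-case probability over a Wasserstein ball. These guarantees do not cover the probability of a set with a curved corner, or of a general nonsmooth convex set.

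Our contribution has three parts.

1. In the setting of Ahn and Zheng (2023), with nonzero active gradients and a weight function that has a limiting profile, *every replication* of our estimator has relative error $O(\omega(1/r))$. Here $\omega$ is a modulus of continuity of the data. For probabilities and $C^3$ constraints the error is $O(1/r)$. The active gradients may be linearly dependent, and their multipliers may vanish. If the sampling law is allowed to depend on $r$, the limiting profile is unnecessary and $C^k$ constraints give $O(r^{2-k}\omega(1/r))$ (Theorem 2).
2. No method with a bounded expected number of function evaluations, line searches, and convex programs improves these rates in the worst case. If $C^2$ is weakened to a Lipschitz gradient, such methods cannot guarantee vanishing relative error (Theorem 3).
3. Smoothness, normality, and dilation can all be dropped if the integrand is log-concave, or a suitable negative power of a convex function, and is definable in an o-minimal structure (Theorem 4). Along a sequence of rarity levels, a variant needs no knowledge of the limit law and also handles finite unions (Theorem 5).

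Our approach combines several established ideas. Sampling from an asymptotic conditional law goes back at least to Maes et al. (1993). Integration along random rays is directional simulation (Deák 1980; Bjerager 1988; Melchers 1990). Breitung and Hohenbichler (1989) derived the asymptotics at regular corners, and Barbe (2003) and Balkema and Embrechts (2007) study limits of rescaled conditional laws under regularity assumptions. To our knowledge, the error guarantees above and their optimality are new.

Section 2 states the problem, and Section 3 introduces the estimator. Section 4 treats smooth constraints, and Section 5 treats definable problems. Section 6 gives examples, and Section 7 concludes.

## 2 PROBLEM FORMULATION

Fix $n\ge2$. For $r\ge1$, we wish to estimate
$$\mu_r=\int_{\mathbb R^n}F_r(x)\,dx\in(0,\infty),$$
where $F_r$ is the product of a probability density, a nonnegative weight, and the indicator of a target set $\mathscr E_r$. Throughout, $c$ and $K$ denote positive constants that do not depend on $r$ and may change between occurrences.

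In the *normal setting*, $\mu_r=\mathsf E[h(X)\mathbb 1_{r\mathscr E}(X)]$, where $X$ is standard normal and
$$\mathscr E=\{x\mid f_i(x)\le0,\ i=1,\dots,m\}$$
for convex $f_i:\mathbb R^n\to\mathbb R$. After rotation and scaling, the point of $\mathscr E$ closest to the origin is $e_1$. Let $I=\{i\mid f_i(e_1)=0\}$. We use the following conditions.

- (A1) Each $f_i$ is $C^2$ near $e_1$.
- (A2) $\mathscr E$ is full-dimensional, and $\nabla f_i(e_1)\neq0$ for $i\in I$.
- (A3) $h$ is positive and Borel, and $h(x)/h(y)\le Ce^{\kappa\|x-y\|}$ for some $C,\kappa$ and all $x,y$.
- (A4) $h_r(x):=h(re_1+x)/h(re_1)$ converges locally uniformly to a continuous function $h_\infty$.

Conditions (A1) to (A3) are those of Ahn and Zheng (2023). The gradient requirement is implicit in their proof and is needed there. For example, with the constraints $1-x_1$ and $(1-x_1\pm x_2)_+^3$, the linearization is a halfspace, and CIS hits the target with probability tending to zero.

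A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ and $\omega(t)\ge t$ on $[0,1]$. It satisfies $\omega(\lambda t)\le\max\{1,\lambda\}\omega(t)$. We measure regularity by
$$\|\nabla^kf_i(e_1+d)-\nabla^kf_i(e_1)\|\le K\omega(\|d\|)\quad\text{for all } i \text{ and small } d,\tag{1}$$
$$|h_r(x')-h_\infty(x)|\le K\omega(r^{-1}+\|x-x'\|)\,e^{K(\|x\|+\|x'\|)}\quad\text{for all }r,x,x'.\tag{2}$$

Under (A1), (A3), and (A4), some modulus satisfies both (2) and the case $k=2$ of (1). Indeed, consider the supremum of $|h_r(x')-h_\infty(x)|e^{-(\kappa+1)(\|x\|+\|x'\|)}$ over $r^{-1}+\|x-x'\|\le t$. It is bounded and tends to zero with $t$, as does the local oscillation of the Hessians. Any such function has a modulus as a majorant.

If $h$ satisfies (A3) and is a polynomial times $e^{\xi^\top x}$, then (A4) holds, and (2) holds for every modulus. The reason is that the coefficients of the polynomial $h_r(x)e^{-\xi^\top x}$ are bounded rational functions of $r$, so they converge at rate $O(1/r)$. This includes $h\equiv1$.

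**Definition 1** The *relative error* of an estimator $Z_r$ is $\mathsf E[(Z_r/\mu_r-1)^2]^{1/2}$. It is *vanishing* if it tends to zero as $r\to\infty$. The *pathwise relative error* is the essential supremum of $|Z_r/\mu_r-1|$.

The pathwise relative error dominates the relative error. We treat convex programs, line searches, and one-dimensional integrals as solved exactly.

## 3 CONDITIONAL IMPORTANCE SAMPLING ALONG RAYS

CIS draws the first coordinate from a shifted exponential law. It then draws the others from uniform and normal laws adapted to the linearized target. Its guarantee is as follows.

**Theorem 1** (Ahn and Zheng 2023, Theorem 2) *Under (A1) to (A3), the CIS estimator has bounded relative error as $r\to\infty$.*

Our method first rescales the problem. Given an affine bijection $T_r$ and a number $\alpha_r>0$, define
$$G_r=\alpha_r^{-1}F_r\circ T_r,\qquad\nu_r=\alpha_r|\det T_r|,$$
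so that $\mu_r=\nu_r\int G_r$. Fix a center $y_0$. For a Borel function $G\ge0$ and a unit vector $\theta$, let
$$R_G(\theta)=\int_0^\infty t^{n-1}G(y_0+t\theta)\,dt.$$
We call $G$ a *reference* if $J:=\int G<\infty$ and $0<R_G(\theta)<\infty$ for all $\theta$.

> **Algorithm 1** Conditional Importance Sampling along Rays
>
> 1. Sample $Y$ from the density $G/J$.
> 2. Set $\Theta=(Y-y_0)/\|Y-y_0\|$.
> 3. Intersect the ray $\{T_r(y_0+t\Theta)\mid t\ge0\}$ with $\mathscr E_r$, and compute $R_{G_r}(\Theta)$ and $R_G(\Theta)$.
> 4. Return $Z_r=\nu_rJ\,R_{G_r}(\Theta)/R_G(\Theta)$.

The support of $G$ need not contain that of $G_r$, because the entire ray is integrated. We may therefore take $G=\lim_rG_r$ without introducing bias. The sampler and the constant $J$ are then prepared once for all $r$.

**Lemma 1** *$Z_r$ is unbiased. If $\delta_r:=\sup_\theta|R_{G_r}(\theta)/R_G(\theta)-1|\le1/2$, its pathwise relative error is at most $4\delta_r$.*

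*Proof.* In polar coordinates, $\Theta$ has density $R_G/J$ on the unit sphere. Hence $\mathsf E[Z_r]=\nu_r\int R_{G_r}(\theta)\,d\theta=\mu_r$. Both $Z_r$ and its mean lie in the interval $\nu_rJ[1-\delta_r,1+\delta_r]$, which gives the bound. □

## 4 CONVEX EVENT SETS WITH SMOOTH CONSTRAINTS

### 4.1 Vanishing Relative Error

Consider the normal setting, and put $a_i=\nabla f_i(e_1)$ and $H_i=\nabla^2f_i(e_1)$. Define
$$\mathscr C=\{d\mid a_i^\top d\le0,\ i\in I\},\qquad\mathscr C_0=\mathscr C\cap\{d_1=0\},\qquad L=\operatorname{span}\mathscr C_0.$$
Let $I_1=\{i\in I\mid a_i\perp L\}$ and $I_2=I\setminus I_1$. Write each $y\in\mathbb R^n$ as $u+z$ with $u\in L^\perp$ and $z\in L$, and set
$$T_ry=re_1+u/r+z,\qquad\alpha_r=(2\pi)^{-n/2}e^{-r^2/2}h(re_1).$$
The rescaled constraints $g_{i,r}$ and their limits $g_i$ are defined as follows.

| | $g_{i,r}(y)$ | $g_i(y)$ |
|---|---|---|
| $i\in I_1$ | $r^2f_i(T_ry/r)$ | $a_i^\top u+z^\top H_iz/2$ |
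| $i\in I_2$ | $rf_i(T_ry/r)$ | $a_i^\top z$ |
| $i\notin I$ | $f_i(T_ry/r)$ | $f_i(e_1)$ |

The functions $\bar g_r=\max_ig_{i,r}$ and $\bar g=\max_ig_i$ are convex. Let $\mathscr D_r=\{\bar g_r\le0\}$ and $\mathscr D=\{\bar g\le0\}$. Since $z_1=0$ and $u\perp z$, we have
$$G_r=W_r\mathbb 1_{\mathscr D_r},\qquad W_r(y)=h_r(z+u/r)\,e^{-u_1-\|u\|^2/(2r^2)-\|z\|^2/2}.$$
Finally, let $\mathscr Q=\{y\mid a_i^\top u\le0,\ i\in I_1\}$.

**Lemma 2** *Under (A1) and (A2), there is $y_0$ with $\bar g(y_0)<0$. Moreover, $\mathscr D\cup\mathscr D_r\subseteq\mathscr Q$, and $u_1\ge c\|u\|$ on $\mathscr Q$.*

*Proof.* Let $e_1+\bar d$ be an interior point of $\mathscr E$. Since $\mathscr E\subseteq e_1+\mathscr C$ and $a_i\ne0$, we have $a_i^\top\bar d<0$ for $i\in I$. Any $d$ satisfying these strict inequalities is a feasible direction at $e_1$, so $d_1\ge0$ by the minimality of $\|e_1\|$. Applying this to $d+\varepsilon\bar d$ shows that $d_1\ge0$ on $\mathscr C$.

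Take $z_0$ in the relative interior of $\mathscr C_0$. For $i\in I_2$, the form $a_i^\top z$ is nonzero on $L$ and nonpositive near $z_0$ in $L$. Thus $a_i^\top z_0<0$. The component $\bar u$ of $\bar d$ in $L^\perp$ satisfies $a_i^\top\bar u<0$ for $i\in I_1$. Hence $y_0=t\bar u+z_0$ has $\bar g(y_0)<0$ for large $t$.

For $i\in I_1$, convexity gives $g_{i,r}(y)\ge a_i^\top u$ and $g_i(y)\ge a_i^\top u$. This proves the inclusion.

If $u\in\mathscr Q\cap L^\perp$, then $u+tz_0\in\mathscr C$ for large $t$, so $u_1\ge0$. If $u_1=0$, then $u+tz_0\in\mathscr C_0\subseteq L$, which forces $u=0$. Compactness of the unit sphere now gives the last claim. □

We use this $y_0$ as the center. The next lemma compares two sets along a ray. It holds uniformly in the direction, even if the ray passes through a corner or never leaves the sets.

**Lemma 3** *Let $g:\mathbb R^n\to\mathbb R$ be convex with $g(y_0)\le-\gamma<0$, and let $\tilde g$ be Borel. Let $p\ge1$ and $\varepsilon\in(0,1]$, and suppose that*
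$$|g(y)-\tilde g(y)|\le\varepsilon(1+\|y-y_0\|)^p\quad\text{whenever }\|y-y_0\|\le\varepsilon^{-1/p}.$$
*For a unit vector $\theta$, let $S$ be the set of $t\ge0$ for which exactly one of $g,\tilde g$ is nonpositive at $y_0+t\theta$. Then, for every $c>0$, $\int_St^{n-1}e^{-ct}dt\le K\varepsilon$, where $K$ depends only on $n,p,\gamma,c$.*

*Proof.* Put $\gamma'=\min\{1,\gamma/2\}$ and $S'=\{t\in S\mid\varepsilon(1+t)^p\le\gamma'\}$. The integral over $S\setminus S'$ is at most
$$(\varepsilon/\gamma')\int_0^\infty(1+t)^pt^{n-1}e^{-ct}dt\le K\varepsilon.$$

Let $\varphi(t)=g(y_0+t\theta)$. For $t\in S'$, we have $|\varphi(t)|\le\varepsilon(1+t)^p\le\gamma/2$. If $S'$ is nonempty, the convex function $\varphi$ exceeds $\varphi(0)$ somewhere, so it has a unique zero $\rho>0$. Convexity gives $|\varphi(t)|\ge\gamma|1-t/\rho|$ for all $t\ge0$. Thus each $t\in S'$ satisfies $|t-\rho|\le\rho/2$, and in turn
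$$|t-\rho|\le\varepsilon\gamma^{-1}\rho(1+2\rho)^p.$$
The integral over $S'$ is therefore at most $\varepsilon\gamma^{-1}(2\rho)^n(1+2\rho)^pe^{-c\rho/2}\le K\varepsilon$. □

We can now strengthen Theorem 1.

**Theorem 2** *Assume (A1) to (A3).*

*(a) Assume also (A4), and let the modulus $\omega$ satisfy (2) and the case $k=2$ of (1). Use the $r$-independent reference*
$$G=W\mathbb 1_{\mathscr D},\qquad W(y)=h_\infty(z)e^{-u_1-\|z\|^2/2}.$$
*Then $Z_r$ is unbiased for every $r$, and its pathwise relative error is $O(\omega(1/r))$. In particular, it vanishes.*

*(b) Let the $f_i$ be $C^k$ near $e_1$ and satisfy (1) for some $k\ge2$ and some modulus $\omega$. Define $\tilde g_r$ as $\bar g_r$, with each $f_i$ replaced by its Taylor polynomial of degree $k$ at $e_1$. Use the reference $\tilde G_r=W_r\mathbb 1_{\mathscr Q\cap\{\tilde g_r\le0\}}$. Then $Z_r$ is unbiased for all large $r$, and its pathwise relative error is $O(r^{2-k}\omega(1/r))$.*

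Part (b) with $k=2$ needs only the hypotheses of Theorem 1. It uses the constraints through their Taylor coefficients and one line search. However, its reference must be normalized anew for each $r$, and we make no claim about that arithmetic cost.

*Proof of Theorem 2.* By (A3), $C^{-1}e^{-\kappa\|x\|}\le h_r(x)\le Ce^{\kappa\|x\|}$. Together with Lemma 2, this gives
$$W_r(y)\le Ke^{-c\|y\|}\qquad(y\in\mathscr Q,\ r\ge1).\tag{3}$$

(a) The limit $W$ also satisfies (3). Apply (2) with $x=z$ and $x'=z+u/r$. Since $\omega((1+\|u\|)/r)\le(1+\|u\|)\omega(1/r)$ and $1-e^{-t}\le t$, we obtain for large $r$
$$|W_r(y)-W(y)|\le K\omega(1/r)e^{-c\|y\|}\qquad(y\in\mathscr Q).\tag{4}$$

We next compare the constraints. Write $T_ry/r=e_1+d$, where $d=u/r^2+z/r$ and $\|d\|\le\|y\|/r$. Suppose that $\|y\|\le cr$ with $c$ small. For $i\in I$, Taylor's theorem gives
$$f_i(e_1+d)=a_i^\top d+\tfrac12d^\top H_id+O(\|d\|^2\omega(\|d\|)).$$
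If $i\in I_1$, then $r^2a_i^\top d=a_i^\top u$ and $r^2d^\top H_id=z^\top H_iz+O(\|y\|^2/r)$. If $i\in I_2$, then $g_{i,r}-g_i=O((\|y\|+\|y\|^2)/r)$. If $i\notin I$, then $g_{i,r}-g_i=O(\|y\|/r)$. Consequently,
$$|\bar g_r(y)-\bar g(y)|\le K\omega(1/r)(1+\|y\|)^3\qquad(\|y\|\le cr).\tag{5}$$
Since $\omega(1/r)^{-1/3}\le r^{1/3}$, Lemma 3 applies for large $r$ to $\bar g$ and $\bar g_r$, with $p=3$ and $\varepsilon=K\omega(1/r)$.

By (3), (4), and Lemma 2,
$$|G_r(y)-G(y)|\le Ke^{-c\|y\|}\big(\omega(1/r)+\mathbb 1_{\mathscr D_r\triangle\mathscr D}(y)\big).$$
Integrating along rays and using Lemma 3 yields $\sup_\theta|R_{G_r}-R_G|\le K\omega(1/r)$. Since $G$ is bounded away from zero on a ball about $y_0$, we have $\inf_\theta R_G>0$. Lemma 1 proves (a).

(b) By (1), the Taylor remainder of $f_i$ is $O(\|d\|^k\omega(\|d\|))$. Thus, with $\varepsilon_r=r^{2-k}\omega(1/r)$,
$$|\bar g_r(y)-\tilde g_r(y)|\le K\varepsilon_r(1+\|y\|)^{k+1}\qquad(\|y\|\le cr).$$
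We have $\varepsilon_r\ge r^{1-k}$, so $\varepsilon_r^{-1/(k+1)}=o(r)$. The derivation of (5) does not involve $h$. It shows that $\bar g_r$, and hence $\tilde g_r$, converges locally uniformly to $\bar g$.

For large $r$, Lemma 3 therefore applies to the convex function $\bar g_r$ and to $\tilde g_r$, with $\gamma=-\bar g(y_0)/2$ and $p=k+1$. With (3), it gives $\sup_\theta|R_{G_r}-R_{\tilde G_r}|\le K\varepsilon_r$. A small fixed ball about $y_0$ lies in $\mathscr D\subseteq\mathscr Q$, and on it $\tilde g_r<0$ and $W_r\ge c$ for large $r$. Hence $\inf_\theta R_{\tilde G_r}\ge c$, and Lemma 1 completes the proof. □

### 4.2 Optimality of the Rates

Take $h\equiv1$ and a single constraint $f$. A *query* returns one of the following:

- the value and the derivatives of $f$ at a point, up to the order guaranteed by the class under consideration;
- the intersection of a line with $\mathscr E$;
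- a minimizer over $\mathscr E$ of a chosen lower semicontinuous convex function with values in $(-\infty,\infty]$, with ties resolved by the oracle.

An *$N$-query method* is run separately for each $r$ and makes at most $N$ queries in expectation on every instance. It may be adaptive, randomized, and biased, and its other computations are unrestricted.

Let $f_0(x)=\|x-2e_1\|^2-1$. Among convex functions $f$ satisfying (A2) with closest point $e_1$, we consider two classes. The class $\mathscr F_{k,\omega}$ consists of the $C^k$ functions that agree with $f_0$ to order $k$ at $e_1$ and satisfy $\|\nabla^kf(x)-\nabla^kf(x')\|\le\omega(\|x-x'\|)$. The class $\mathscr F_{\mathrm{Lip}}$ consists of the functions with a 3-Lipschitz gradient that agree with $f_0$ to first order at $e_1$.

The references in Theorem 2 are common to all members of $\mathscr F_{k,\omega}$. On this class, Algorithm 1 is therefore a 1-query method.

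**Theorem 3** *Fix integers $k\ge2$ and $N\ge1$ and a modulus $\omega$. There is $c>0$ such that, for every $N$-query method, some $f\in\mathscr F_{k,\omega}$ satisfies*
$$\limsup_{r\to\infty}\frac{\mathsf E[(Z_r/\mu_r-1)^2]^{1/2}}{r^{2-k}\omega(1/r)}\ge c.$$
*Moreover, every $N$-query method fails to have vanishing relative error for some $f\in\mathscr F_{\mathrm{Lip}}$.*

*Proof of Theorem 3.* We apply Bakhvalov's method of random bumps (see Novak 1988) at all scales at once. For the second assertion, read $k=2$ and $\omega\equiv1$ below.

*The instances.* Let $\mathscr B=\{f_0\le0\}$, $M=4N+1$, and $\ell_l=2^{-l}/(8M)$. For $l\ge1$ and $1\le j\le M$, choose $x_{lj}\in\partial\mathscr B$ with
$$\|x_{lj}-e_1\|=2^{-l}\big(1+(j-\tfrac12)/M\big).$$
The closed balls $B(x_{lj},\ell_l)$ are disjoint and avoid $e_1$ and $2e_1$.

Take a smooth $b:\mathbb R^n\to[0,1]$ that is supported in the unit ball and equals one on $B(0,1/2)$. Let $K_b\ge1$ bound its derivatives up to order $k+1$. Define
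$$\tau_l=\frac{\ell_l^k\omega(\ell_l)}{4K_b\omega(1)},\qquad b_{lj}(x)=\tau_l\,b\Big(\frac{x-x_{lj}}{\ell_l}\Big),\qquad f_\sigma=f_0+\sum_{l,j}\sigma_{lj}b_{lj},$$
where $\sigma_{lj}\in\{0,1\}$.

The Hessian of every partial sum has eigenvalues in $[1,3]$, and the series converges in $C^1$. Hence $f_\sigma$ is convex, and it belongs to $\mathscr F_{\mathrm{Lip}}$. If $\omega(0+)=0$, the series converges in $C^k$. Between points at distance $t$, the $k$th derivative of one bump changes by at most $\frac14\omega(\ell_l)\min\{2,t/\ell_l\}\le\omega(t)/2$. At most two bumps are involved, so $f_\sigma\in\mathscr F_{k,\omega}$.

The set $\mathscr E_\sigma=\{f_\sigma\le0\}$ is obtained from $\mathscr B$ by deleting those of the disjoint sets $\mathscr A_{lj}=\{f_0\le0<f_0+b_{lj}\}$ for which $\sigma_{lj}=1$. Each $\mathscr B\setminus\mathscr A_{lj}$ is compact and convex.

*The effect of one bit.* Let $r=2^l$. The set $\mathscr A_{lj}$ contains $B(x_{lj},\ell_l/2)\cap\{-\tau_l<f_0\le0\}$, whose volume is at least $c\ell_l^{n-1}\tau_l$. On this subset,
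$$\|x\|^2=1+2\|x-e_1\|^2-f_0(x)\le1+9/r^2.$$
Put $\varepsilon_r=r^{2-k}\omega(1/r)$. Since $\omega(\ell_l)\ge\omega(1/r)/(8M)$, there is $c_0>0$ with
$$\mathsf P(X\in r\mathscr A_{lj})\ge2c_0\varepsilon_r\,r^{-1}e^{-r^2/2},\qquad\mu_r\le\mathsf P(X_1\ge r)\le r^{-1}e^{-r^2/2}.\tag{6}$$

*The information in one query.* Each query can be answered by inspecting at most two bits, whose indices are determined by the query.

A point query involves at most one bump. By convexity of $\mathscr B\setminus\mathscr A_{lj}$, a chord of $\mathscr B$ meets $\mathscr A_{lj}$ only if one of its endpoints does. A line query thus involves at most two bits.

For a minimization query, take a minimizer $x^0$ over $\mathscr B$. It is a valid answer unless $x^0\in\mathscr A_{lj}$ with $\sigma_{lj}=1$. In that case, move along the segment from $x^0$ to a minimizer over $\mathscr B\setminus\mathscr A_{lj}$, and stop on first entering this set. By convexity, the point reached also minimizes over $\mathscr B\setminus\mathscr A_{lj}\supseteq\mathscr E_\sigma$. It lies in the closure of $\mathscr A_{lj}$, and so in no other deleted set. It is therefore a valid answer.

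*The error.* Let the bits be independent and fair, and run the method at $r=2^l$. With probability at least $1/2$, it makes at most $2N$ queries. One of $\sigma_{l1},\dots,\sigma_{lM}$ is then uninspected. Flipping the first such bit is a measure-preserving involution of this event that leaves the output unchanged.

By (6), at least one member of each pair satisfies $|Z_r-\mu_r|\ge c_0\varepsilon_r\mu_r$. This inequality thus has probability at least $1/4$ for every $l$. The reverse Fatou lemma provides a single $\sigma$ for which the upper limit of its conditional probability is at least $1/4$. Both assertions follow with $c=c_0/2$. □

## 5 NONSMOOTH EVENT SETS AND NON-NORMAL DISTRIBUTIONS

The sets in Theorem 3 change shape infinitely often near $e_1$. We now show that a condition excluding such oscillation can replace smoothness. The density, the weight, and the target may all depend on $r$.

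A set or function is *definable* if it, or its graph, belongs to a fixed o-minimal structure on the real field (van den Dries 1998). The semialgebraic sets form one such structure. By Wilkie (1996), so do the sets described by finite formulas using arithmetic, inequalities, $\exp$, $\log$, and quantifiers over the reals. We use three standard facts (van den Dries and Miller 1996):

- First-order constructions, including limits and suprema, preserve definability.
- A definable function of $r\in[1,\infty)$ is eventually monotone.
- A semialgebraic function that tends to infinity eventually exceeds $r^a$ for some $a>0$.

Let $\psi(t)=(1+t)^{-\beta}$ with $\beta>n$, or let $\psi(t)=e^{-t}$, in which case we put $\beta=n+1$. Set $\psi(\infty)=0$. Our conditions are as follows.

- (B1) $F_r=\alpha_r\psi(V_r)$, where $V_r:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and convex with minimum zero, and $\{V_r\le1\}$ is compact with nonempty interior.
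- (B2) The set $\{(r,x,t)\mid r\ge1,\ V_r(x)\le t\}$ is definable.

Every upper semicontinuous log-concave $F_r$ with positive finite integral satisfies (B1). The target set is encoded by taking $V_r=\infty$ outside it.

**Choice of the rescaling.** We use a successive-width construction like that of Betke and Henk (1993). Let $x_r^\star$ minimize $V_r$, and put $\mathscr K=\{V_r\le1\}-x_r^\star$. For $j=1,\dots,n$, proceed as follows.

1. Let $w_j$ be the first nonzero projection of a coordinate vector onto $\{v_1,\dots,v_{j-1}\}^\perp$.
2. Choose $v_j\in\mathscr K$ to maximize $|w_j^\top v_j|$.
3. Rescale $w_j$ so that $w_j^\top v_j=1$.

All ties are broken lexicographically. Let $A$ have rows $w_j^\top$, and set $T_ry=x_r^\star+A^{-1}y$. The construction requires a number of convex programs that depends only on $n$, and it is definable in $r$ under (B2). With $U_r=V_r\circ T_r$, we have $G_r=\psi(U_r)$.

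**Lemma 4** *Under (B1), the simplex $\Delta_r$ with vertices $0,Av_1,\dots,Av_n$ lies in $[-1,1]^n$, has volume $1/n!$, and satisfies $U_r\le1$ on $\Delta_r$. Moreover,*
$$G_r(y)\le K(1+\|y\|)^{-\beta}.\tag{7}$$

*Proof.* The matrix $(w_j^\top v_i)_{j,i}$ is triangular with unit diagonal. Hence $A$ is invertible and $\Delta_r$ has the stated volume. By construction, $\Delta_r\subseteq A\mathscr K=\{U_r\le1\}\subseteq[-1,1]^n$.

If $\|y\|_\infty>1$ and $1/\|y\|_\infty<t\le1$, then $1<U_r(ty)\le tU_r(y)$ because $U_r(0)=0$. Thus $U_r(y)\ge\|y\|_\infty$, which gives (7). □

**Theorem 4** *Assume (B1) and (B2). Then $G_r$ converges pointwise to a function $G$, and the barycenter of $\Delta_r$ converges to a point $y_0$. With this reference and center, $Z_r$ is unbiased for every $r$ and its pathwise relative error tends to zero. If the set in (B2) is semialgebraic, this error is $O(r^{-a})$ for some $a>0$.*

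*Proof of Theorem 4.* The vertices of $\Delta_r$ are bounded and definable, so they converge. The limiting simplex has volume $1/n!$. Hence there is a ball $B$ about $y_0$ on which $U_r\le1$ for all large $r$. Translate the coordinates so that $y_0=0$. This changes only the constant in (7).

For each $y$, the number $\zeta_r(y)=1/(1+U_r(y))\in[0,1]$ is definable in $r$, so it has a limit $\zeta(y)$. Thus $U_r$ converges pointwise to a convex function $U:\mathbb R^n\to[0,\infty]$. The limit $G=\psi(U)$ satisfies (7) and is at least $\psi(1)$ on $B$. It is therefore a reference with $\inf_\theta R_G>0$.

Let $\rho(\theta)=\sup\{t\mid U(t\theta)<\infty\}\in(0,\infty]$. The function $1/\rho$ is continuous, being the gauge of a convex neighborhood of the origin. Suppose that $r_j\to\infty$ and $y_j\to y=t\theta$, where $t\ge0$ and $t\ne\rho(\theta)$. For $\lambda\in(0,1)$, write
$$y_j=\lambda\frac y\lambda+(1-\lambda)\frac{y_j-y}{1-\lambda},\qquad\lambda y=\lambda y_j+(1-\lambda)\frac{\lambda(y-y_j)}{1-\lambda}.$$
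The last fraction in each identity eventually lies in $B$. Convexity therefore gives
$$\limsup_jU_{r_j}(y_j)\le\lambda U(y/\lambda)+1-\lambda,\qquad U(\lambda y)\le\lambda\liminf_jU_{r_j}(y_j)+1-\lambda.$$
Since $t\neq\rho(\theta)$, both $U(y/\lambda)$ and $U(\lambda y)$ tend to $U(y)$ as $\lambda\uparrow1$. Thus $\zeta_{r_j}(y_j)\to\zeta(y)$. The same argument with $U$ in place of $U_{r_j}$ gives $\zeta(y_j)\to\zeta(y)$.

For $\Lambda\ge1$, define
$$\eta(r,\Lambda)=\sup\big\{|\zeta_r(t\theta)-\zeta(t\theta)|\ \big|\ \|\theta\|=1,\ 0\le t\le\Lambda,\ |t-\rho(\theta)|\ge1/\Lambda\big\},$$
with $\sup\emptyset=0$. The pairs $(\theta,t)$ here form a compact set. By the preceding paragraph, $\eta(r,\Lambda)\to0$ for each fixed $\Lambda$. Consequently,
$$\Lambda_r:=\sup\big(\{1\}\cup\{\Lambda\in[1,r]\mid\eta(r,\Lambda)\le1/\Lambda\}\big)\to\infty.$$

Suppose that $\eta(r,\Lambda)\le1/\Lambda$. The map $\zeta\mapsto\psi(1/\zeta-1)$ is Lipschitz on $[0,1]$. Split each ray into the parts $t>\Lambda$, $|t-\rho(\theta)|<1/\Lambda$, and the remainder. Using (7), we obtain
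$$|R_{G_r}(\theta)-R_G(\theta)|\le K\Lambda^{n-\beta}+\frac K\Lambda+K\int_0^\infty t^{n-1}\min\{\Lambda^{-1},(1+t)^{-\beta}\}\,dt\le K\Lambda^{-(1-n/\beta)}.$$
By Lemma 1, the pathwise relative error is $O(\Lambda_r^{-(1-n/\beta)})$, which tends to zero. In the semialgebraic case, $\Lambda_r$ arises from semialgebraic data by first-order constructions. It therefore grows at least as a positive power of $r$. □

**Estimation without the limit law.** Outside the regular case of Section 6.1, $G$ or $J$ may be hard to find. They can be dispensed with when estimates are wanted along a sequence $r_j\to\infty$, as in tracing a tail curve. We learn a control variate from the earlier levels.

Let $q$ be the density proportional to $\prod_i(1+|y_i|)^{-\beta/n}$, with $\beta=n+1$ in the normal setting. Let $\Psi:(0,1)^n\to\mathbb R^n$ be its coordinatewise quantile map, and put $\phi_j=(G_{r_j}/q)\circ\Psi$.

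Divide the indices $j$ into consecutive blocks. Block $l\ge1$ has one index for each of the $2^{nl}$ dyadic cubes of side $2^{-l}$ in $(0,1)^n$. At index $j$ in block $l$, evaluate $\phi_j$ at a uniform point of the corresponding cube. Store the result as the value of a step function $\chi_l$ on that cube. Then draw an independent uniform point $\xi_j\in(0,1)^n$ and return
$$\widehat Z_j=\nu_{r_j}\Big(\phi_j(\xi_j)-\chi_{l-1}(\xi_j)+\int\chi_{l-1}\Big),\qquad\chi_0=0.$$
Each level uses the rescaling and two evaluations of the integrand. No ray integral is needed, although $\widehat Z_j$ may be negative.

**Theorem 5** *Under either (A1) to (A4) or (B1) and (B2), $\widehat Z_j$ is unbiased and its relative error tends to zero as $j\to\infty$. For a finite union of definable families of targets, each of which gives an integrand satisfying (B1) and (B2), the same holds for a sum of such estimators.*

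*Proof of Theorem 5.* By (3) or (7), the $\phi_j$ are uniformly bounded. They converge almost everywhere to $\phi=(G/q)\circ\Psi$. In the normal setting, this follows from (4) and (5) because $\{\bar g=0\}$ is a null set.

Conditionally on the past, $\widehat Z_j$ has mean $\mu_{r_j}$ and variance at most $\nu_{r_j}^2\|\phi_j-\chi_{l-1}\|_2^2$. Let $\chi_l^*$ be built from $\phi$ at the points used for $\chi_l$. Let $\bar\phi_l$ be the step function of averages of $\phi$ over the cubes. Then
$$\mathsf E\|\chi_l-\chi_l^*\|_2^2\le\int\max_{j\text{ in block }l}|\phi_j-\phi|^2\to0,\qquad\mathsf E\|\chi_l^*-\phi\|_2^2=2\|\phi-\bar\phi_l\|_2^2\to0,$$
by bounded convergence and the $L^2$ convergence of dyadic averages. Also $\|\phi_j-\phi\|_2\to0$. Hence $\operatorname{Var}(\widehat Z_j)=o(\nu_{r_j}^2)$, while $\mu_r/\nu_r\to J>0$.

For a union, multiply the integrand of the $i$th target by the indicator of the complement of the preceding targets. The resulting integrals sum to $\mu_r$. At each rescaled point, this indicator is definable in $r$ and hence eventually constant. The variance bound therefore applies to each term. By Lemma 4, the scale $\nu_r$ of each term is at most $n!\,\mu_r/\psi(1)$, which completes the proof. □

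## 6 EXAMPLES

### 6.1 Regular Corners

Let $h\equiv1$. Suppose that the $s$ active gradients are linearly independent and that $e_1=-\sum_{i\in I}\lambda_ia_i$ with all $\lambda_i>0$. Then $L=\{d\mid a_i^\top d=0,\ i\in I\}$ and $I_1=I$.

Let $\Gamma$ represent the form $\|z\|^2+\sum_i\lambda_iz^\top H_iz$ on $L$, and put $t_i=-g_i(y)$ for $i\in I$. Then
$$u_1+\|z\|^2/2=\sum_i\lambda_it_i+z^\top\Gamma z/2.$$
Under $G/J$, the $t_i$ are independent exponentials with rates $\lambda_i$, and $z$ is an independent centered normal vector with covariance $\Gamma^{-1}$. Moreover,
$$J=\frac{(2\pi)^{(n-s)/2}}{\sqrt{\det\Gamma\,\det(a_i^\top a_j)_{i,j\in I}}\ \prod_{i\in I}\lambda_i}.$$
Thus Algorithm 1 multiplies the classical second-order approximation $\nu_rJ$ by a random factor that removes its bias. For $C^3$ constraints, this factor is $1+O(1/r)$ uniformly over outcomes.

For comparison, take the ball $\{f_0\le0\}$. The probability that CIS hits the target tends to $\mathsf E[e^{-\|z\|^2/2}]=2^{-(n-1)/2}$, where $z$ is standard normal in $\mathbb R^{n-1}$. By the Cauchy–Schwarz inequality, its squared relative error has lower limit at least $2^{(n-1)/2}-1$.

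### 6.2 Asian Options and Stochastic Networks

For the Asian put with strike $1/r$, the integrand is a normal density times a multiple of $(1/r-\sum_ie^{b_i(x)})_+$, where the $b_i$ are affine. The targets are not dilations of one set, and the payoff vanishes on their boundaries. Theorem 1 does not cover this regime. The integrand is continuous, log-concave, and definable, so Theorem 4 applies.

In the network example of Ahn and Zheng (2023), arrival by time $1/r$ is a finite union of convex events of the form $\{\sum_je^{b_j(x)}\le1/r\}$. Theorem 5 applies.

### 6.3 Semialgebraic Targets and Heavy Tails

Let $\mathscr E_r$ be any semialgebraic family of closed convex sets with nonempty interior. Examples include sets given by norm constraints or linear matrix inequalities, and their Euclidean neighborhoods of fixed radius.

For a normal input, take $V_r(x)=(\|x\|^2-\|x_r^\star\|^2)/2$ on $\mathscr E_r$. For a multivariate $t$ input with $d>0$ degrees of freedom, take
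$$V_r(x)=\sqrt{(d+\|x\|^2)/(d+\|x_r^\star\|^2)}-1\quad\text{on }\mathscr E_r,\qquad\beta=n+d.$$
In both cases, Theorem 4 estimates $\mathsf P(X\in\mathscr E_r)$ with pathwise relative error $O(r^{-a})$ for some $a>0$.

## 7 CONCLUSION

We have shown that drawing a direction from the limit law and integrating along it gives vanishing relative error for two broad classes of convex rare-event problems. For smooth constraints under normality, the rate is optimal in the worst case at a bounded query budget. Several questions remain. Our analysis fixes the dimension and does not track the dependence of the constants on it. Algorithm 1 requires the constant $J$, which we have given in closed form only at regular corners, and the variant that avoids it comes without a rate. Finally, we have not tested the methods numerically, and the cost of line searches at moderate rarity deserves study.
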